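# Certifying risk adequacy: sharp limits for normal mixtures fitted by maximum likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ray and Lindsay call a model adequate at sample size $m$ if its quadratic risk does not exceed that of the empirical distribution, and propose selecting the smallest adequate model. We ask how small a model can be certified as adequate from $n$ observations, when a false certificate must have probability at most $\alpha$ under every distribution. We treat normal mixtures in fixed dimension, with covariance eigenvalues in a fixed compact subinterval of $(0,\infty)$, fitted by maximum likelihood. The kernel is Gaussian, with spectral degrees of freedom of order $\nu=n^{\gamma+o(1)}$, $0\le\gamma<1$. Suppose that the data come from such a mixture with $k_0$ components. At $m=n$, a certified model needs $(1-\gamma+o(1))\log n/\log\log n$ components beyond $k_0$. At the BIC-like size $m\approx n/\log n$ it needs half as many. At $m=n^a$, $\gamma<a<1$, it needs $\lfloor (a-\gamma)/(1-a)\rfloor$, provided that this ratio is not an integer. For $\nu\ge\log^8n$ we construct rules that attain these limits without knowing $k_0$. We also prove a distribution-free upper confidence bound for the mean of any bounded symmetric statistic of $m\ll n$ observations. For statistics that tolerate $b-1$ outliers, it lowers the classical remainder $m/n$ to $(m/n)^b$.

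## 1 Introduction

This article concerns the extent to which data can confirm that a statistical model is good enough. Let $\mathcal M_1,\mathcal M_2,\ldots$ be parametric models, and let $\hat M$ be the fit of $\mathcal M_k$ to $m$ observations from a distribution $Q$. For a nonnegative definite kernel $K$, write $K(P,Q)=\iint K\,dP\,dQ$. The quadratic distance of Lindsay et al. (2008) and the quadratic risk of Ray and Lindsay (2008) are

$$d_K(P,Q)=K(P-Q,P-Q),\qquad \rho(Q,k,m)=E_Q\,d_K(Q,\hat M).$$

The size $m$ is chosen by the analyst and need not equal the number $n$ of available observations. Ray and Lindsay use $m=n$ for their analogue of AIC and $m=n/(\log n-1)$ for their analogue of BIC.

An attraction of quadratic risk is that it has an absolute benchmark. If $K(x,x)=1$, the empirical distribution of $m$ observations has risk

$$R_m(Q)=\{1-K(Q,Q)\}/m .$$

The model $\mathcal M_k$ is *adequate* if $\rho(Q,k,m)\le R_m(Q)$. The minimal-risk-adequate (MRA) rule of Ray and Lindsay estimates both sides and selects the smallest model that passes.

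### 1.1 Honest certificates of adequacy

The risk estimates in the MRA rule are derived by assuming that the model is correct, and no guarantee is claimed otherwise. Since the purpose of the benchmark is to guard against incorrect models, we ask how far the rule can be strengthened in that direction.

**Definition 1.** A *rule* is a possibly randomized function $\hat k$ of $n$ independent observations, with values in $\{1,2,\ldots,\infty\}$. The value $\infty$ means abstention. The rule is *honest* at level $\alpha\in(0,1)$ if, for every distribution $Q$,

$$P_Q\{\hat k<\infty\ \text{and}\ \rho(Q,\hat k,m)>R_m(Q)\}\le\alpha .$$

Always abstaining is honest, and so is naming a fixed model with probability $\alpha$. The question is which models an honest rule can name with high probability when the data come from a finite normal mixture.

For a Gaussian kernel whose degrees of freedom are $o(n)$, it cannot name the true model at $m=n$. It must add spare components. We determine how many when the degrees of freedom lie between $\log^8 n$ and a power of $n$ below one (Corollary 1).

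### 1.2 Why are spare components needed?

Two known facts explain the lower bound. A sample of size $n$ cannot exclude contamination of mass about $1/n$ (Bahadur and Savage, 1956; see also Donoho, 1988). In a maximum likelihood fit of a normal mixture, distant outliers capture components (Hennig, 2004). A model with $b-1$ spare components is therefore ruined by $b$ outliers. For fixed $b$, undetectable contamination supplies them with probability of order $(m/n)^b$. This small probability matters because the benchmark is itself of order $1/m$.

Most of our work goes into the converse, which shows that in the range above no other distribution creates a larger obstacle. The closest earlier work is that of Luo and Barber (2024). They show that a distribution-free test of the risk of a black-box algorithm requires $n$ to be many times $m$, and that a test based on disjoint batches is essentially optimal. Such a test resolves a bounded risk only down to order $m/n$. We go below that level, and for mixtures we reach $m=n$, by using knowledge of how the fit responds to outliers. Müller et al. (2025) study the opposite task of showing that a model class is poor. To our knowledge, sharp limits for certifying risk adequacy have not been given before.

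### 1.3 Description of paper

Section 2 gives the confidence bound for a general statistic. Section 3 treats normal mixtures, stating first the lower bound, then a matching rule, and then the consequences for the choice of $m$. Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 Honest estimation of a small risk

Let $T(x_1,\ldots,x_m)\in[0,1]$ be symmetric in its arguments; the loss of a fitted model is the main example. Define

$$T_j(x_1,\ldots,x_{m-j})=\sup_{y_1,\ldots,y_j}T(x_1,\ldots,x_{m-j},y_1,\ldots,y_j),$$

the worst value that $j$ outliers can produce. We assume these functions are measurable. Given independent $X_1,\ldots,X_n$ from $Q$, let $U_j$ be the average of $T_j$ over all subsamples of size $m-j$. Put $\tau_j=EU_j$ and $p=m/n$.

The target is $\tau_0$, and $U_0$ is the usual unbiased subsampling estimator. Hoeffding's (1948) inequality gives $\operatorname{var}(U_0)\le p\tau_0$, which ensures small relative error only when $\tau_0\gg p$. This corresponds to $b=1$ in the following result.

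**Theorem 1.** *Fix an integer $b\ge1$ and $\alpha,\eta\in(0,1)$. There are $p_0>0$ and $C<\infty$, depending only on these numbers, such that the following hold for every $T$, every $Q$ and all $2b\le m\le p_0n$.*

*(a) The standard deviation of $U_0$ is at most $\eta\tau_0+C\big(\sum_{j=1}^{b-1}p^j\tau_j+p^b\big)$.*

*(b) With probability at least $1-\alpha$,*

$$\tau_0\le(1+\eta)U_0+C\Big(\sum_{j=1}^{b-1}p^jU_j+p^b\Big).\tag{1}$$

*(c) Suppose that $E_Q\,T(X_1,\ldots,X_{m-b},y_1,\ldots,y_b)\ge c$ for some points $y_1,\ldots,y_b$. Then every upper confidence bound for $\tau_0$ with coverage $1-\alpha$ under all distributions is at least $\frac c2\{p/(4b)\}^b$, with $Q$-probability at least $1-2\alpha$.*

The right side of (1) is computed from the data, and its validity requires no stability assumption. Suppose that, at the true distribution, $p^j\tau_j=O(\tau_0+p^b)$ for $j<b$, while $b$ fixed outliers cause a loss of constant order. Then, for $\alpha<1/2$, the best honest bound has exact order $\tau_0+p^b$.

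## 3 Application: certifying the number of components in mixture models

### 3.1 Specifying the models and the kernel

Fix the dimension $D$ and numbers $0<\underline\sigma\le\bar\sigma<\infty$. Let $\mathcal M_k$ consist of the mixtures of at most $k$ normal distributions on $\mathbb R^D$, with arbitrary weights and means, and with covariance eigenvalues in $[\underline\sigma^2,\bar\sigma^2]$. Location mixtures are the case $\underline\sigma=\bar\sigma$. Every density in these models is at most $\bar\phi=(2\pi\underline\sigma^2)^{-D/2}$.

The fit is a global maximizer of the likelihood, chosen as a measurable symmetric function of the observations. Throughout, $F$ denotes a fixed mixture of this kind with exactly $k_0$ components, and $f$ is its density.

We use the kernel

$$K(x,y)=\exp\{-|x-y|^2/(2h^2)\},\qquad 0<h\le1,\qquad \nu=h^{-D}.$$

Both $h$ and $m$ may depend on $n$. The spectral degrees of freedom at $F$ are $\{1-K(F,F)\}^2/\iint K_{cen(F)}^2\,dF\,dF$, where $K_{cen(F)}(x,y)=K(\delta_x-F,\delta_y-F)$. As $h\to0$, the numerator tends to one and the denominator is asymptotic to $(\pi h^2)^{D/2}\int f^2$. So $\nu$ has the order of the spectral degrees of freedom, which Ray and Lindsay advise keeping below $n/5$.

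### 3.2 The lower bound

**Theorem 2.** *There is $c>0$, depending only on $F,\underline\sigma,\bar\sigma$, with the following property. Let $b\ge0$ be an integer, $2b\le m\le n$ and $0<\delta\le1/2$. There is a distribution $Q\ge(1-\delta/n)F$ such that*

$$\frac{\rho(Q,k,m)}{R_m(Q)}\ \ge\ c\,\frac m\nu\Big(\frac{\delta m}{2bn}\Big)^b\qquad\text{for every }k<k_0+b,\tag{2}$$

*where the power is read as 1 if $b=0$. If the right side exceeds 1, every honest rule satisfies $P_F(\hat k<k_0+b)\le\alpha/(1-\delta)$.*

For instance, take $m=n$, $b=1$ and $\nu=o(n)$, and let $\delta\to0$ slowly. Consider any rule that is consistent for $k_0$ at $F$. Along some sequence of distributions it selects, with probability tending to one, a model whose risk exceeds the benchmark by an unbounded factor.

### 3.3 Constructing an honest rule

Write $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$, and put

$$\ell=\log n,\qquad J=\lfloor\ell\rfloor,\qquad B=\{x:|x|\le\ell\},\qquad s=\ell^{-3},\qquad\zeta=\ell^4/n .$$

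Lemma 1 in the Appendix provides a finite set $\mathcal U$ of nonnegative functions, vanishing off $B$, which approximate the densities of $\mathcal M_J$ from above on $B$. Given a number $r$ of spare components, the rule has three steps.

**Step 1.** Fit $\hat g_j\in\mathcal M_j$, $j\le J$, to the first $\lfloor n/2\rfloor$ observations. Let $\hat k_0$ be the least $j$ with $H^2(\hat g_j,\hat g_J)\le\ell^3/n$. Let $f_0=\hat g_{\hat k_0}$, with distribution $F_0$. Abstain unless $\hat k_0+r\le J$ and $f_0\ge e^{-\ell^3}$ on $B$. For $u\in\mathcal U$ define

$$\Delta(u)=1-\int\sqrt{uf_0},\qquad\psi_u=(u/f_0)^s-1 .\tag{3}$$

**Step 2.** Make three checks on the remaining observations.

- (i) All of them lie in $B$.
- (ii) For every $u\in\mathcal U$, the sample mean of $\psi_u+\psi_u^2/8$ is at most $-2s\Delta(u)+\zeta/2$.
- (iii) The average of $K_{cen(F_0)}$ over distinct pairs is at most $1/(8n)$.

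**Step 3.** If all checks succeed, output $\hat k=\hat k_0+r$. Otherwise abstain.

Check (iii) uses the unbiased distance estimator of Ray and Lindsay. Check (i) limits the rate of outliers. Check (ii) ensures that the likelihood of a future sample is very unlikely to favour a mixture far from $f_0$.

**Theorem 3.** *Let $m\le n$, $\nu\ge\log^8n$ and $A=2\log(1/\alpha)$. Let $r=r_n\le\frac12\log n$ be nonnegative integers such that*

$$\frac m\nu\,\frac{(Am/n)^{r+1}}{(r+1)!}\longrightarrow0 .\tag{4}$$

*Then the rule is honest at level $\alpha$ for all sufficiently large $n$. For every $F$ as in Section 3.1, $P_F(\hat k=k_0+r)\to1$.*

For the finitely many remaining $n$ we let the rule abstain, here and below.

### 3.4 Spare components and the choice of $m$

With $b=r+1$, conditions (2) and (4) both compare $\nu/m$ with a power $\{c'm/(bn)\}^b$, for different constants $c'$. The two theorems therefore meet.

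**Corollary 1.** *Let $\nu=n^{\gamma+o(1)}$ with $0\le\gamma<1$, and define $r^*$ by the table.*

| Risk evaluated at | Spare components $r^*$ |
|---|---|
| $m=n$ | $(1-\gamma)\log n/\log\log n$ |
| $m=\lfloor n/(\log n-1)\rfloor$ | $\frac12(1-\gamma)\log n/\log\log n$ |
| $m=\lfloor n^a\rfloor$, with $\gamma<a<1$ and $\frac{a-\gamma}{1-a}$ not an integer | $\lfloor(a-\gamma)/(1-a)\rfloor$ |

*For each $\varepsilon\in(0,1)$, every sequence of honest rules satisfies*

$$\limsup P_F\{\hat k<k_0+(1-\varepsilon)r^*\}\le\alpha .$$

*If also $\nu\ge\log^8n$, there are honest rules, not depending on $F$ or $k_0$, with*

$$P_F\{\hat k\le k_0+(1+\varepsilon)r^*\}\to1 .$$

*In the last row both statements hold with $\varepsilon=0$.*

### 3.5 A fixed model at any bandwidth

We may instead fix $k$ and ask for the largest $m$ at which it can be certified. Here Theorem 1 removes the requirement that $\nu$ grow, provided that the model is in fact adequate with some margin.

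**Theorem 4.** *Fix $k\ge k_0$ and put $b=k-k_0+1$. Let $1\le\nu\le n$, $m\le n$ and $m\to\infty$, and define*

$$m^*=(\nu n^b)^{1/(b+1)} .$$

*(a) If $m/m^*\to\infty$, every sequence of honest rules has $\limsup P_F(\hat k=k)\le\alpha$.*

*(b) If $m/m^*\to0$ and $\limsup\rho(F,k,m)/R_m(F)<1$, there are honest rules with $P_F(\hat k=k)\to1$. The second condition holds whenever $\nu/\log^2n\to\infty$.*

**Example 1.** Take the model $N(\mu,I)$, so that $k=k_0=1$, and put $\kappa=(1+2/h^2)^{-D/2}$. The loss is

$$2\kappa\Big[1-\exp\Big\{-\frac{|\bar X-\mu|^2}{2(h^2+2)}\Big\}\Big],$$

so $m\rho\le\kappa D/2$. On the other hand, $mR_m=1-\kappa\ge\kappa\log(1/\kappa)\ge(\kappa D/2)\log3$. The model is thus adequate with a margin at every $m$. Yet for fixed $h\le1$, its adequacy can be certified when $m/\sqrt n\to0$ and cannot when $m/\sqrt n\to\infty$.

## 4 Conclusion and Future Direction

For the normal mixtures considered here, the comparison with the empirical distribution can be made into a distribution-free guarantee, even at $m=n$, once $\nu\ge\log^8n$. For $\nu=n^{\gamma+o(1)}$ with $\gamma<1$, Corollary 1 gives the unavoidable loss of parsimony.

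The lower bounds hold at every bandwidth $h\le1$, but we have not matched them at $m=n$ when $\nu<\log^8n$. Our rules establish what is statistically possible and are not designed for fast computation. Their constants also depend on the dimension. Finally, Theorem 2 exploits the sensitivity of maximum likelihood to outliers. Minimum quadratic distance fits are robust to contamination (Chérief-Abdellatif and Alquier, 2022), and their limits of certification are a natural next problem.

## Appendix: Proofs

### A.1 Proof of Theorem 1

We combine the Efron–Stein inequality with an entropy bound in the manner of Impagliazzo et al. (2014). The idea that a rare event behaves well unless a few coordinates can greatly raise its probability also underlies the global hypercontractivity of Keevash et al. (2024).

Assume that $\lambda=\log(1/p)\ge4$. Fix $j<b$, and put $d=m-j$ and $p'=d/n\le p$. Let $U_j^{-i}$ be the statistic $U_j$ computed without $X_i$.

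Hold the data fixed, with $U_j>0$. Draw a $d$-subset $S$ of $\{1,\ldots,n\}$ with probability proportional to $T_j(X_S)$, and let $\pi_i=P(i\in S)$. Then $\sum_i\pi_i=d$, and counting subsets gives

$$U_j-U_j^{-i}=U_j\frac{\pi_i-p'}{1-p'},\qquad U_j\pi_i\le\frac{\binom n{d-1}}{\binom nd}U_{j+1}\le2pU_{j+1}.\tag{5}$$

The numbers $\pi_i/p'$ have mean one. By Maclaurin's inequality, the uniform average of $w(S)=\prod_{i\in S}(\pi_i/p')$ over $d$-subsets is at most one. Since $T_j\le1$, it follows that $Ew(S)\le1/U_j$. Put $\varphi(\pi)=\pi\log(\pi/p')-\pi+p'\ge0$. Jensen's inequality gives

$$\sum_i\varphi(\pi_i)=E\log w(S)\le\log(1/U_j).$$

If $\pi\le\sqrt p$, then $(\pi-p')^2\le2\sqrt p\,\varphi(\pi)$, because $\varphi''(\pi)=1/\pi$. If $\pi>\sqrt p$, then $\varphi(\pi)\ge\pi(\lambda/2-1)\ge\pi\lambda/4$, so $(\pi-p')^2\le4\pi\varphi(\pi)/\lambda$. Together with (5), these bounds yield

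$$\sum_i(U_j-U_j^{-i})^2\le2U_j\log(1/U_j)\,\big\{2\sqrt p\,U_j+8pU_{j+1}/\lambda\big\}.$$

Since $x\log(p^b/x)\le p^b$, we have $x\log(1/x)\le b\lambda(x+p^b)$. Hence, with $\omega=\lambda\sqrt p$,

$$\sum_i(U_j-U_j^{-i})^2\le16b\,(U_j+p^b)(\omega U_j+pU_{j+1}).$$

This also holds when $U_j=0$, since the left side then vanishes.

Each $U_j^{-i}$ is a function of the observations other than $X_i$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) therefore bounds $\sigma_j^2=\operatorname{var}(U_j)$ by the expectation of the left side. Write $v_j=(EU_j^2)^{1/2}\le\tau_j+\sigma_j$. By the Cauchy–Schwarz and arithmetic–geometric mean inequalities, for $0<\theta\le1/4$,

$$\sigma_j\le\theta(v_j+p^b)+(4b/\theta)(\omega v_j+pv_{j+1}).$$

Choose $p_0$ so small that $4b\omega\le\theta^2$. Rearranging gives $\sigma_j\le4\theta\tau_j+2p^b+(8b/\theta)pv_{j+1}$. Downward induction from $v_b\le1$ now shows that

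$$\sigma_j\le4\theta\tau_j+C_{b,\theta}\Big(\sum_{j<i<b}p^{i-j}\tau_i+p^{b-j}\Big),\qquad0\le j<b.\tag{6}$$

Fix $\theta$ by $4\theta\sqrt{b/\alpha}=\eta/(1+\eta)$. The case $j=0$ of (6) proves (a).

By Chebyshev's inequality, with probability at least $1-\alpha$ we have $\tau_j\le U_j+\sqrt{b/\alpha}\,\sigma_j$ for all $j<b$. On this event (6) implies

$$\tau_j\le(1+\eta)U_j+C\Big(\sum_{j<i<b}p^{i-j}\tau_i+p^{b-j}\Big).$$

Substituting these inequalities into one another proves (b).

For (c), let $Q'=(1-\epsilon)Q+(\epsilon/b)\sum_i\delta_{y_i}$, with $\epsilon=1/(2n)$. In $m$ draws from $Q'$, each of the $b$ added components is used exactly once with probability

$$\frac{m!}{(m-b)!}\Big(\frac\epsilon b\Big)^b(1-\epsilon)^{m-b}\ge\frac12\Big(\frac p{4b}\Big)^b .$$

Hence $E_{Q'}T\ge\frac c2\{p/(4b)\}^b$. A valid bound falls below this number with $Q'$-probability at most $\alpha$. Since $Q'^{\otimes n}\ge\frac12Q^{\otimes n}$, the result follows. ∎

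### A.2 Proof of Theorem 2

For a finite signed measure $\sigma$, write $\|\sigma\|_h^2=K(\sigma,\sigma)$ at bandwidth $h$. The Fourier transform of the kernel is $(2\pi h^2)^{D/2}e^{-h^2|t|^2/2}$, so $\|\sigma\|_h^2\ge\|\sigma\|_1^2/\nu$ for $h\le1$.

The norm $\|\sigma\|_h$ is the supremum of $\int\varphi\,d\sigma$ over the unit ball of the reproducing kernel Hilbert space, whose members are continuous and vanish at infinity. It is therefore lower semicontinuous under vague convergence of measures with bounded total variation.

Let $\mathcal S$ be the set of normal mixtures with at most $k_0-1$ components, admissible covariances, and total mass at most one. This set is vaguely compact. Distinct normal densities are linearly independent (Yakowitz and Spragins, 1968), so

$$c_0=\inf\{\|tF-M\|_1^2:\ 1/2\le t\le1,\ M\in\mathcal S\}>0.\tag{7}$$

For $b=0$ we can now take $Q=F$. For $b\ge1$, fix a unit vector $e$ and put

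$$\epsilon=\delta/n,\qquad y_i=(2i-1)Le,\qquad Q_L=(1-\epsilon)F+\frac\epsilon b\sum_{i=1}^b\delta_{y_i}.$$

Fix $k<k_0+b$, and let $j=\max(k-k_0+1,0)\le b$. Fix points $x_1,\ldots,x_{m-j}$, and let $M_L$ be the fit of $\mathcal M_k$ to these points together with $y_1,\ldots,y_j$.

*Claim: every vague limit point of $M_L$, as $L\to\infty$, lies in $\mathcal S$.*

This is immediate if $j=0$, so let $j\ge1$. A density $g\in\mathcal M_k$ with means $\mu_1,\ldots,\mu_k$ satisfies

$$\log g(x)\le\log\bar\phi-\min_i|x-\mu_i|^2/(2\bar\sigma^2).$$

With equal weights and covariances $\bar\sigma^2I$, the reverse inequality holds up to an additive constant. So the fitted means minimize the $k$-means criterion $\sum_x\min_i|x-\mu_i|^2$ up to an additive constant that does not depend on $L$.

Pass to a subsequence along which each $\mu_i/L$ converges or tends to infinity. The finite limits minimize the $k$-means criterion for the configuration with $m-j$ points at $0$ and one point at each of $e,3e,\ldots,(2j-1)e$. There are two cases.

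- If $k_0\ge2$, then $k\ge j+1$ and the minimum is zero. Each of the $j$ nonzero points is then one of the limits.
- If $k_0=1$, then $k=j$, and two of the $j+1$ locations must share a centre. Sharing between $0$ and $e$ costs less than 1 at the best centre, while any other pair costs at least 2. The unique minimizer consists of the $j$ nonzero centres $e/(m-j+1),3e,\ldots,(2j-1)e$.

In both cases at least $j$ fitted means tend to infinity. At most $k-j=k_0-1$ remain, which proves the claim.

Since $Q_L\to(1-\epsilon)F$ vaguely, the claim and (7) give $\liminf_Ld_K(Q_L,M_L)\ge c_0/\nu$. A sample of size $m$ from $Q_L$ consists of $y_1,\ldots,y_j$, once each, and $m-j$ draws from $F$ with probability

$$\frac{m!}{(m-j)!}\Big(\frac\epsilon b\Big)^j(1-\epsilon)^{m-j}\ge\frac12\Big(\frac{\delta m}{2bn}\Big)^j\ge\frac12\Big(\frac{\delta m}{2bn}\Big)^b.$$

Apply Fatou's lemma and use $R_m(Q_L)\le1/m$. For large $L$ we obtain (2) with $c=c_0/4$, simultaneously for the finitely many $k<k_0+b$.

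If the right side of (2) exceeds one, all these models are inadequate under $Q_L$. As $Q_L^{\otimes n}\ge(1-\delta)F^{\otimes n}$, honesty gives $(1-\delta)P_F(\hat k<k_0+b)\le\alpha$. ∎

### A.3 Two lemmas on the likelihood

From here on $n$ is large. Unless stated otherwise, the constants $c,C$ depend only on $D,\underline\sigma,\bar\sigma,\alpha$. If $P,P'$ have densities $g,g'\le\bar\phi$, then Young's convolution inequality and $\int(g-g')^2\le4\bar\phi H^2(g,g')$ give

$$d_K(P,P')\le CH^2(g,g')/\nu,\qquad K(P,P)\le C/\nu.\tag{8}$$

**Lemma 1.** *There is a set $\mathcal U$ of functions $u:\mathbb R^D\to[0,\bar\phi+1]$, vanishing off $B$, with $\log|\mathcal U|\le C\ell^2$, such that every $g\in\mathcal M_J$ satisfies $g\le u\le g+n^{-3}$ on $B$ for some $u\in\mathcal U$. For this $u$ and any density $f_0$, with $\Delta$ as in (3),*

$$H^2(g,f_0)\le2\Delta(u)+2/n.$$

*Proof.* A component with $|\mu|>2\ell$ is at most $n^{-4}$ on $B$; discard all such components. Round the other weights, means and covariances to nets of mesh $n^{-4}$. Component densities are uniformly Lipschitz in their parameters, so the total error on $B$ is at most $C\ell n^{-4}\le n^{-3}/2$. Adding $n^{-3}/2$ on $B$ gives $u$. There are at most $n^{CJ}$ possible results. Finally,

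$$\int\sqrt{uf_0}\le\int\sqrt{gf_0}+n^{-3/2}\operatorname{vol}(B)^{1/2}\le\int\sqrt{gf_0}+1/n.\qquad∎$$

The next lemma adapts the covering argument of Wong and Shen (1995) and Zhang (2009) to outliers and to sampling distributions outside the model. In it, $s$ and $\zeta$ are free parameters.

**Lemma 2.** *Let $j<k\le J$, $j\le m\le n$, $f_0\in\mathcal M_{k-j}$, $0<s\le1/2$ and $1/n\le\zeta\le1/2$. Suppose that $Q(B^c)\le\zeta$ and*

$$\int(u/f_0)^s\,dQ\le1-2s\Delta(u)+\zeta\qquad\text{for all }u\in\mathcal U.\tag{9}$$

*Let $X_1,\ldots,X_{m-j}$ be independent draws from $Q(\cdot\mid B)$, and let $\hat g_y$ be the fit of $\mathcal M_k$ to these points and $y_1,\ldots,y_j$. Then*

$$E\sup_yH^2(\hat g_y,f_0)\le C(\zeta+\ell^2/m)/s.$$

*Proof.* The bound is trivial if $m<2\ell$, so assume that $m-j\ge m/2$. Compare $\hat g_y$ with the member of $\mathcal M_k$ that gives weight $1-j/m$ to $f_0$ and weight $1/m$ to each $N(y_i,\underline\sigma^2I)$. The latter has density at least $\bar\phi/m$ at $y_i$, while $\hat g_y(y_i)\le\bar\phi$. Therefore

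$$\prod_{i=1}^{m-j}\frac{\hat g_y(X_i)}{f_0(X_i)}\ge(1-j/m)^{m-j}m^{-j}\ge(em)^{-j}\ge e^{-2\ell^2}.$$

Whatever $y$ is, the function $u$ that covers $\hat g_y$ thus satisfies $\prod_i\{u(X_i)/f_0(X_i)\}^s\ge e^{-\ell^2}$. Let $Z$ be the largest $\Delta(u)$ among the $u\in\mathcal U$ with this property.

By (9) and $1/Q(B)\le e^{2\zeta}$, each factor in the product has mean at most $\exp\{-2s\Delta(u)+3\zeta\}$. Markov's inequality and a union bound give

$$P(Z\ge z)\le\exp\{C\ell^2-(m-j)(2sz-3\zeta)\}.$$

Integrate this tail bound and use $H^2(\hat g_y,f_0)\le2Z+2/n$. ∎

For $Q=F$ and $f_0=f$, the hypotheses hold with $s=1/2$ and $\zeta=1/n$. Also $F(B^c)\le n^{-2}$ for large $n$, so the conditioning on $B$ can be removed. For draws from $F$ itself we obtain

$$E\sup_yH^2(\hat g_y,f)\le C\ell^2/m\qquad\text{whenever }k_0+j\le k\le J.\tag{10}$$

### A.4 Proof of Theorem 3

Condition on the first half of the sample, and suppose that Step 1 has not abstained. Let the remaining observations come from an arbitrary $Q$, and put $q=d_K(Q,F_0)$.

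**Two concentration bounds.** Since $f_0\ge e^{-\ell^3}$ on $B$, we have $-1\le\psi_u\le2$. So $\xi_u=\psi_u+\psi_u^2/8$ satisfies $|\xi_u|\le\frac54|\psi_u|$. Bernstein's inequality for its sample mean $\bar\xi_u$ gives

$$P\big\{|\bar\xi_u-E_Q\xi_u|>E_Q\psi_u^2/8+\zeta/4\big\}\le2e^{-cn\zeta}=2e^{-c\ell^4}.\tag{11}$$

Let $W$ be the statistic in check (iii), so that $EW=q$. Put $v^2=\iint K_{cen(Q)}^2\,dQ\,dQ$, the squared Hilbert–Schmidt norm of the covariance operator of $K(X,\cdot)$. In the Hoeffding decomposition of $W$, the linear part has variance at most $Cqv/n$ and the degenerate part has variance at most $Cv^2/n^2$. Since $K^2\le K$, the triangle inequality and (8) give

$$\operatorname{var}(W)\le C(qv/n+v^2/n^2),\qquad v^2\le K(Q,Q)\le2q+C/\nu.\tag{12}$$

**Honesty.** Consider the three conditions

$$Q(B^c)\le A/n,\qquad E_Q\psi_u\le-2s\Delta(u)+\zeta\ \text{ for all }u\in\mathcal U,\qquad q\le1/(4n).\tag{13}$$

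If the first fails, check (i) succeeds with probability at most $e^{-A/2}=\alpha$. If the second fails for some $u$, then by (11) check (ii) succeeds with probability at most $2e^{-c\ell^4}$. If the third fails, then $v^2/(nq)^2\le8/n+C/\nu$. By (12) and Chebyshev's inequality, check (iii) then succeeds with probability at most $C(1/n+1/\nu)^{1/2}$. So for large $n$, whenever (13) fails, the rule names a model with conditional probability at most $\alpha$.

It remains to show that (13) makes $k=\hat k_0+r$ adequate. In a sample of size $m$ from $Q$, the number $j$ of points outside $B$ exceeds $r$ with probability at most $(Am/n)^{r+1}/(r+1)!$. Given any $j\le r$, Lemma 2 applies, because the second condition in (13) is (9). Its bound is at most $C\ell^7/m$. By (8) and (4),

$$\rho(Q,k,m)\le2q+2E\,d_K(F_0,\hat M)\le\frac1{2n}+\frac C\nu\Big\{\frac{\ell^7}m+\frac{(Am/n)^{r+1}}{(r+1)!}\Big\}\le\frac{1/2+o(1)}m.$$

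By (12), $R_m(Q)\ge\{1-o(1)\}/m$. Both $o(1)$ terms are uniform in $Q$ and $f_0$. The model is therefore adequate for large $n$, and the rule is honest.

**Success under $F$.** By (10) with $j=0$, both $H^2(\hat g_{k_0},f)$ and $H^2(\hat g_J,f)$ are $O_p(\ell^2/n)$. By (7) and (8) at $h=1$, the models with fewer than $k_0$ components are at positive Hellinger distance from $f$. Hence, with probability tending to one,

$$\hat k_0=k_0\qquad\text{and}\qquad H^2:=H^2(f_0,f)\le\ell^3/n.$$

On this event, $f_0$ gives weight at least $1/2$ to components with means in a fixed ball depending on $F$. Thus $f_0\ge\exp\{-O(\ell^2)\}$ on $B$, and Step 1 does not abstain.

Check (i) succeeds with probability tending to one, since $F(B^c)\le n^{-2}$. For check (iii), (8) gives $q\le C\ell^3/(\nu n)=o(1/n)$, and then (12) gives $W=o_p(1/n)$.

For check (ii), write $\psi=\psi_u$. Jensen's inequality gives

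$$E_{F_0}(\psi+\psi^2/2)=\tfrac12\{E_{F_0}(u/f_0)^{2s}-1\}\le\tfrac12\{(1-\Delta(u))^{4s}-1\}\le-2s\Delta(u).$$

Let $\chi=\psi+\psi^2/4$, so that $|\chi|\le\frac32|\psi|\le3$. Using $f-f_0=(\sqrt f-\sqrt{f_0})^2+2\sqrt{f_0}(\sqrt f-\sqrt{f_0})$, we find

$$\int\chi\,(f-f_0)\le3H^2+3H(E_{F_0}\psi^2)^{1/2}\le12H^2+E_{F_0}\psi^2/4.$$

Since $12H^2\le\zeta/4$, the last two displays imply

$$E_F\xi_u+E_F\psi^2/8=E_F\chi\le-2s\Delta(u)+\zeta/4.$$

By (11), check (ii) fails with probability at most $2|\mathcal U|e^{-c\ell^4}\to0$. ∎

### A.5 Proof of Corollary 1

In the first two rows, take $b\sim t\,\ell/\log\ell$ with $t>0$, and $r=b-1$. For fixed $\delta$, the logarithms of the right side of (2) and of the left side of (4) are both $(1-\gamma-t+o(1))\ell$ in the first row. In the second row both are $(1-\gamma-2t+o(1))\ell$. In the third row, for fixed $b$, both are $\{a-\gamma-b(1-a)+o(1)\}\ell$.

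Apply Theorem 2 with $b=\lceil(1-\varepsilon)r^*\rceil$, and then let $\delta\downarrow0$. Apply Theorem 3 with $r=\lfloor(1+\varepsilon)r^*\rfloor$. In the third row take $b=r^*$ in Theorem 2 and $r=r^*$ in Theorem 3. ∎

### A.6 Proof of Theorem 4

Note that $mp^b/\nu=(m/m^*)^{b+1}$. Part (a) follows from Theorem 2 on letting $\delta\downarrow0$. The last assertion of (b) follows from (8) and (10), because $mR_m(F)$ is bounded away from zero for $h\le1$.

For the rest of (b), we have $p\to0$ since $m^*\le n$. Choose $\eta\in(0,1)$ with $(1+\eta)^3\limsup\rho(F,k,m)/R_m(F)<1$. Constants may now depend on $b$ and $\eta$.

For a distribution $P$, put $V(P)=\sup_{M\in\mathcal M_k}d_K(P,M)$, and let $U_j(P)$ be the statistics of Section 2 formed from the loss $d_K(P,\hat M)$. Let $\hat F$ be the empirical distribution of all $n$ observations. Define

$$\bar\rho=(1+\eta)^2U_0(\hat F)+C_1\Big\{\sum_{j=1}^{b-1}p^jU_j(\hat F)+p^bV(\hat F)+\frac1n\Big\}.$$

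The rule outputs $k$ if $m\bar\rho\le1-K(\hat F,\hat F)-C_1n^{-1/2}$, and abstains otherwise.

Let the data come from any $Q$. Since $E\,d_K(Q,\hat F)\le1/n$, with probability at least $1-\alpha/2$ we have $d_K(Q,\hat F)\le2/(\alpha n)$. On this event,

$$d_K(Q,M)\le(1+\eta)\,d_K(\hat F,M)+C/n\ \text{ for all }M,\qquad|K(Q,Q)-K(\hat F,\hat F)|\le Cn^{-1/2}.$$

Apply Theorem 1(b) at level $\alpha/2$ to $T=d_K(Q,\hat M)/V(Q)$. For large enough $C_1$, with probability at least $1-\alpha$, we have both $\rho(Q,k,m)\le\bar\rho$ and $mR_m(Q)\ge1-K(\hat F,\hat F)-C_1n^{-1/2}$. The rule is therefore honest.

Now let the data come from $F$. By (8), $p^bV(F)\le Cp^b/\nu=o(1/m)$. For $1\le j<b$, (8) and (10) give

$$p^jEU_j(F)\le\frac{Cp\ell^2}{\nu m}=o(1/m),$$

because $(p/\nu)^{b+1}\le p^{b+1}/\nu=o(1/n)$. Theorem 1(a), applied with arbitrarily small tolerance, then shows that $U_0(F)=\rho(F,k,m)+o_p(1/m)$.

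Finally, $d_K(F,\hat F)=O_p(1/n)=o_p(1/m)$, and so

$$\bar\rho\le(1+\eta)^3\rho(F,k,m)+o_p(1/m).$$

By the choice of $\eta$, the rule outputs $k$ with probability tending to one. ∎
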